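# Omnimechanisms for Panels of Impressionable Minds: Polynomial Sample Complexity under Independent Response Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A collaborative omnimechanism is a single learned model from which a near-optimal human–AI collaboration policy can be read off for any loss and any query costs. Existing guarantees scale with the inverse probability that the deployed action appears in the log. For a panel of $K$ humans, each influenced by how the AI's advice is presented, this probability is exponentially small.

We show that the exponential cost disappears if every human occasionally slips. In our model, intended binary votes depend arbitrarily on each human's own signal and are arbitrarily correlated, and each vote is then flipped independently with probability $\eta>0$. The log records the true label and randomizes signals independently, with known propensities of at least $\gamma$. We consider mechanisms that fix the signals in advance, keep a running tally with integer weights of total size $W$, and may stop early.

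For fixed $\gamma$ and $\eta$, a finite comparison class and countably many contexts, an $\varepsilon$-omnimechanism can be learned from $\mathrm{poly}(K,W)\cdot\widetilde O(\varepsilon^{-2\kappa})$ records, where
$$\kappa=1+\frac{1-\gamma}{4\gamma\eta(1-\eta)}.$$
The exponent $2\kappa$ is optimal. The main tool is a polynomial-time off-policy estimator obtained by complex interpolation; the omnimechanism learner itself is only sample-efficient. We also prove that $\exp(K^{\Omega(1)})$ records are necessary if there are no slips, if votes are aggregated in two tiers, or if humans may be told which side is leading.

## 1 Introduction

Consequential decisions that involve an AI system are often reviewed by several people. What each reviewer concludes depends on how the AI's output is shown [Bondi et al., 2022; Vodrahalli et al., 2022]. Moreover, the price of a reviewer's time and the penalty for an error are often unknown until deployment.

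Gao et al. [2026] capture both issues with the *collaborative omnimechanism*. This is a model, learned from logged interactions, whose softmax response to every loss and query cost competes with a given class of policies. Their sample bounds are polynomial in the inverse of the smallest logging probability, and they prove that such a dependence is necessary in unstructured environments. Their extension to several humans sends each case to one expert.

Combining several opinions on one case meets a new obstacle. A mechanism must choose a signal for each of $K$ humans. With two signals assigned uniformly at random, a record matches this choice with probability $2^{-K}$. Thus ***a log of polynomial size will typically contain no record of the mechanism to be evaluated***. Individual error rates do not fill the gap, because reviewers share blind spots and the value of a vote depends on their joint behavior.

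We show that ***the small part of human error that is independent across people is enough to overcome this obstacle***. The rest of their behavior may be arbitrary.

**Our contributions.** We assume that each vote depends on its author's signal and on an arbitrary shared hidden state, and is flipped independently with probability $\eta$. We also assume that labeled records are logged with independently randomized signals, each with known probability at least $\gamma$. Both $\gamma$ and $\eta$ are treated as constants.

(a) **Polynomial sample complexity.** Consider mechanisms that fix the signals before any vote is cast, keep an integer-weighted tally, and stop and decide according to that tally. For a finite comparison class and countably many contexts, we learn one model that serves all bounded losses and all bounded vectors of individual query costs. The sample size is polynomial in $K$, the total weight $W$ and $1/\varepsilon$ (Theorem 4.2). Applying the bounds of Gao et al. to the same problem gives $\gamma^{-\Omega(K)}$.

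(b) **A new off-policy estimator.** Importance weighting expands a product of matrices, and slips contract it. We observe that the same quadratic form governs both effects. Interpolating between them gives an explicit estimator whose bias and variance do not depend on the number of factors (Theorem 4.1).

(c) **The exact exponent.** Every learner needs $\Omega(\varepsilon^{-2\kappa})$ records, already for two comparison policies and $O(\log^2(1/\varepsilon))$ humans (Theorem 4.3).

(d) **Three barriers.** The sample complexity becomes $\exp(K^{\Omega(1)})$, at inverse-polynomial or constant accuracy, if we remove the slips, allow a majority of majorities, or let signals reveal which side is ahead (Theorem 4.4). In this sense, secret ballots can be designed from logs and open ballots cannot.

## 2 Setup

**Panels of impressionable humans.** A context $z=(x,y_M)$ consists of an input and the AI's prediction. It is drawn from an unknown distribution $\mu$ on a countable set $\mathcal Z$. The signal set $\mathcal S$, prediction set $\mathcal Y$ and label set $\mathcal Y_{\rm true}$ are finite, and $\mathcal O=\mathcal Y\times\mathcal Y_{\rm true}$.

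Each case has a hidden state
$$u=(X,y)\in\mathcal U=\{\pm1\}^{[K]\times\mathcal S}\times\mathcal Y_{\rm true}.$$
Here $y$ is the true label, and $X_j(s)$ is the vote that human $j$ intends to cast when shown $s$. The conditional law $p^*(z)\in\Delta(\mathcal U)$ of $u$ is arbitrary. Each human is consulted at most once per case.

**Assumption 2.1 (Independent slips).** Human $j$, when shown $s$, reports $Y_j(s)=\xi_jX_j(s)$. The signs $\xi_1,\dots,\xi_K$ are independent of each other and of $(z,u)$, and $\Pr(\xi_j=-1)=\eta$ for a known $\eta\in(0,1/2)$.

Only a lower bound on the noise is needed. Suppose the votes are independent given $z$, $y$ and some hidden variable, and each takes either value with conditional probability at least $\eta$. Then the surplus noise can be absorbed into $X$, and the assumption holds.

**Assumption 2.2 (Individual coverage).** Given $z$, the logged signals $S_j\in\mathcal S\cup\{\bot\}$ are independent of each other and of $(u,\xi)$, where $\bot$ means that human $j$ is not consulted. The propensities $\pi_j(s\mid z)$ are known and are at least $\gamma\in(0,1/2]$ for all $s\in\mathcal S$. A record consists of $z$, $y$, the logged signals and the reported votes. Records are i.i.d.

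Throughout, we write
$$\rho=1-2\eta,\qquad \sigma^2=1-\rho^2=4\eta(1-\eta),\qquad r=\frac{1-\gamma}{\gamma},\qquad \kappa=1+\frac r{\sigma^2}.$$

**Tally mechanisms.** Fix an integer $W\ge1$. A *tally action* specifies:

- an ordering $j_1,\dots,j_K$ of the humans and signals $s_1,\dots,s_K$;
- integer weights $w_1,\dots,w_K$ with $\sum_t|w_t|\le W$;
- a rule $g:\{0,\dots,K\}\times\{-W,\dots,W\}\to\mathcal Y\cup\{\text{continue}\}$ that never continues at time $K$.

The tally is $T_t=\sum_{i\le t}w_iY_{j_i}(s_i)$. The action stops at the first $t$ with $g(t,T_t)\in\mathcal Y$ and outputs that value as $y_{\rm final}$. Stopping at $t=0$ is automation. An action is chosen after seeing $z$, so all of its components may depend on the AI's prediction.

**Example 2.3.** A screening program shows the AI's score to some radiologists and hides it from others. It collects their readings one at a time, counts senior readers twice, and stops when one diagnosis leads by three. This is a tally action. So is any sequential test in the style of Wald [1945] whose log-odds weights are rounded to integers.

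**Our goal: an omnimechanism for the panel.** An objective is a pair $\omega=(\tilde l,c)\in\Omega=[0,1]^{\mathcal O}\times[0,1]^K$. A run that stops at time $t$ incurs the total loss
$$\tilde l(y_{\rm final},y)+\sum_{i\le t}c_{j_i}\in[0,B],\qquad B=K+1.$$
Let $\mathcal A$ be any set of at least two tally actions, possibly all of them. Let $\mathcal H$ be a finite class of policies $h:\mathcal Z\to\mathcal A$. We seek one model that yields, for every $\omega$ and without further data, a policy within $\varepsilon$ of the best in $\mathcal H$.

## 3 Methodology

### 3.1 Policy Learning and State-Action Space

A *base predictive distribution* is a map $p:\mathcal Z\to\Delta(\mathcal U)$. It determines an outcome distribution for every action. Let $\ell_a^\omega(u)$ be the total loss of action $a$ in state $u$, averaged over the slips. For $q\in\Delta(\mathcal U)$, put $L_a^\omega(q)=\langle\ell_a^\omega,q\rangle$.

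We use the post-processing rule of Gao et al.:
$$k^\omega(q)(a)\propto\exp\big(-\tau L_a^\omega(q)\big),\qquad \pi^\omega(\cdot\mid z)=k^\omega(p(z)).$$
For a policy $\pi$, let $V(\pi;\omega;p)=\mathbb E_z\sum_a\pi(a\mid z)L_a^\omega(p(z))$.

**Definition 3.1 (after Gao et al., 2026).** The map $p$ satisfies $\varepsilon$-*collaborative outcome indistinguishability* (COI) if
$$|V(\pi;\omega;p^*)-V(\pi;\omega;p)|\le\varepsilon\quad\text{for all }\omega\in\Omega\text{ and }\pi\in\mathcal H\cup\{\pi^\omega\}.$$
It is an $\varepsilon$-*omnimechanism* if $V(\pi^\omega;\omega;p^*)\le\min_{h\in\mathcal H}V(h;\omega;p^*)+\varepsilon$ for all $\omega\in\Omega$.

Adding a vote to a tally is a reversible operation. The next definition isolates what we need from this fact.

**Definition 3.2 (Chain).** A function $\Psi:\{\pm1\}^K\to\mathbb R$ is a *chain of norm at most $R$* if
$$\Psi(v)=\mathbf f^\top U_K(v_K)\cdots U_1(v_1)\,\mathbf e,$$
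where the complex matrices $U_t(\pm1)$ have operator norm at most one and $\|\mathbf f\|_2\|\mathbf e\|_2\le R$.

For each label $y$, the total loss of a tally action is a chain of norm at most $B\sqrt{K(2W+1)}$ in the votes (Lemma B.2).

### 3.2 Our Algorithm

**Damped inverse propensity scoring.** Given a chain, put
$$\bar U_t=\tfrac12\big(U_t(1)+U_t(-1)\big),\qquad D_t=\tfrac12\big(U_t(1)-U_t(-1)\big).$$
For $\zeta\in\mathbb C$ and $v\in\mathbb R^K$, define
$$F(\zeta;v)=\mathbf f^\top\prod_{t=K}^{1}\Big[(\bar U_t+v_tD_t)\,e^{-\zeta D_t^*D_t/2}\Big]\,\mathbf e,\tag{1}$$
with the factor $t=1$ on the right. This function is entire in $\zeta$ and multilinear in $v$. On $\{\pm1\}^K$, the function $F(0;\cdot)$ equals $\Psi$.

> **Algorithm 1 (Damped IPS).** The input is a record, a chain of norm at most $R$ in the votes $Y_{j_t}(s_t)$, and a bias level $\alpha\in(0,R]$.
>
> 1. Set $\hat Y_t=Y_{j_t}(s_t)/\pi_{j_t}(s_t\mid z)$ if $S_{j_t}=s_t$, and $\hat Y_t=0$ otherwise.
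> 2. Set $M=\sigma^{-2}\log(R/\alpha)$. Draw $\vartheta$ from the centered Cauchy distribution with scale $r$, and set $\zeta=r+i\vartheta$.
> 3. Return
> $$\hat\Psi=\operatorname{Re}\left[\frac{\sigma^2\,\bar\zeta\,e^{M\zeta}}{r(\zeta+2\sigma^2)}\,F(\zeta;\hat Y)\right].$$

We write $\hat\ell_a^\omega$ for the output on the chain of action $a$, objective $\omega$ and the recorded label. Computing it takes $O(K)$ exponentials and products of matrices of order $O(KW)$.

**Intuitive walkthrough.** Let $m$ be the vector of mean votes given the hidden state. The target is $F(0;m)$.

1. The plug-in value $F(0;\hat Y)$ is unbiased. However, factor $t$ can enlarge second moments by $I+rD_t^*D_t$, so the variance may be exponential.
2. Damping with $\operatorname{Re}\zeta=r$ cancels this growth. On that line, $F(\zeta;m)$ is easy to estimate.
3. Slips make factor $t$ of the target shrink squared norms by $I-\sigma^2D_t^*D_t$. Hence $F(\zeta;m)$ stays bounded even under negative damping, down to $\operatorname{Re}\zeta=-\sigma^2$.
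4. The point $\zeta=0$ lies strictly between the two lines, and Cauchy's formula recovers it. The width of the strip, divided by the distance from $0$ to its left edge, is $\kappa$.

**Learning a COI predictor.** Drawing a fresh audit batch in every boosting round would lose a power of $1/\varepsilon$. We therefore combine Algorithm 1 with the online-to-batch and rounding scheme of Noarov and Roth [2026].

Fix a finite net $\Omega_0\subset\Omega$. A *test* is a triple
$$e=(h,\omega,b)\in\mathcal T=(\mathcal H\cup\{\text{soft}\})\times\Omega_0\times\{\pm1\}.$$
Its action distribution $\pi_e(\cdot\mid z,q)$ is the point mass at $h(z)$ if $h\in\mathcal H$, and is $k^\omega(q)$ if $h=\text{soft}$. Put $f_e(z,q)=b\sum_a\pi_e(a\mid z,q)\,\ell_a^\omega\in\mathbb R^{\mathcal U}$.

> **Algorithm 2 (Panel-COI).** The input is two batches of $n$ records and a step size $\lambda$.
>
> 1. From the first batch, build a compact convex confidence set $\mathcal P_z\subseteq\Delta(\mathcal U)$ for each $z$, as in Appendix B.3.
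> 2. For $t=1,\dots,n$:
>    - Let $\nu_t$ be the distribution on $\mathcal T$ with $\nu_t(e)\propto\exp(\lambda\sum_{i<t}\tilde G_{i,e})$.
>    - For each $z$, choose $p_t(z)\in\mathcal P_z$ such that
>    $$\Big\langle\sum_e\nu_t(e)f_e(z,p_t(z)),\ q-p_t(z)\Big\rangle\le0\quad\text{for all }q\in\mathcal P_z.\tag{2}$$
>    - On record $t$ of the second batch, with context $z_t$, compute
>    $$\hat G_{t,e}=b\sum_a\pi_e(a\mid z_t,p_t(z_t))\big[\hat\ell_a^\omega-L_a^\omega(p_t(z_t))\big].$$
>    Let $\tilde G_{t,e}$ be this number clipped to $[-1/\lambda,1/\lambda]$.
> 3. Draw independent uniform indices $t(z)\in[n]$ and return $p(z)=p_{t(z)}(z)$.

## 4 Theoretical Guarantees

We state the upper bounds first and then their limits. Proofs are in Appendices B and C. Constants in asymptotic notation may depend on $\gamma$ and $\eta$.

**Theorem 4.1 (Evaluation without joint coverage).** Under Assumptions 2.1 and 2.2, let $\Psi$ be a chain of norm at most $R$, which may depend on $(z,y)$. For every context $z$ and every hidden state $u$, Algorithm 1 satisfies
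$$\Big|\mathbb E[\hat\Psi\mid z,u]-\mathbb E\big[\Psi(Y_{j_1}(s_1),\dots,Y_{j_K}(s_K))\mid z,u\big]\Big|\le\alpha$$
and
$$\mathbb E[\hat\Psi^2\mid z,u]\le\alpha^2(R/\alpha)^{2\kappa}.$$

Both bounds hold separately for each $u$, so correlations among the humans play no role. By median of means, $O((R/\varepsilon)^{2\kappa}\log(2/\delta))$ records evaluate a policy to within $\varepsilon$ with probability $1-\delta$. Our main theorem achieves the same exponent for all objectives at once.

**Theorem 4.2 (Omnimechanisms for panels).** Under Assumptions 2.1 and 2.2, let $\mathcal Z$ be countable, let $\mathcal A$ consist of tally actions, and let $\mathcal H$ be finite. Fix $\varepsilon,\delta\in(0,1)$ and $\tau=3\log|\mathcal A|/\varepsilon$. With
$$n=\widetilde O\left(\Big(\frac{K^3W}{\varepsilon^2}\Big)^{\kappa}\Big(KW+|\mathcal O|+\log\frac{|\mathcal H|}{\delta}\Big)^2\right),$$
Algorithm 2 returns, with probability at least $1-\delta$, a map $p$ that satisfies $(\varepsilon/3)$-COI and is an $\varepsilon$-omnimechanism. The notation $\widetilde O$ hides logarithmic factors in $|\mathcal S|$ and in the displayed bound.

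For instance, two equally likely signals and a slip rate of $15\%$ give $\kappa<3$.

Our lower bounds hold for a much easier task. There is one context, labels and predictions are $\pm1$, the loss is zero-one, and costs are zero. Each signal is logged with probability exactly $\gamma\le\min\{1/2,1/|\mathcal S|\}$. The learner may output any procedure for consulting the humans.

We say that a learner *$\varepsilon$-competes with* a mechanism $a$ if, in every environment, with probability at least $3/4$, its error is within $\varepsilon$ of the better of $a$ and its negation. An omnimechanism learner for this two-element class does so.

**Theorem 4.3 (The exponent is optimal).** Fix $\gamma$ and $\eta\in(0,1/2)$. For all sufficiently small $\varepsilon$, there is a tally action with unit weights on $K=O(\log^2(1/\varepsilon))$ humans such that $\varepsilon$-competing with it requires $\Omega(\varepsilon^{-2\kappa})$ records.

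For these panels, Theorems 4.2 and 4.3 match up to logarithmic factors. In particular, no bound of the form $\mathrm{poly}(K,W)\,\varepsilon^{-\beta}$ holds with $\beta<2\kappa$. We do not claim that our powers of $K$ and $W$ are optimal.

**Theorem 4.4 (Three barriers).** Fix $\gamma$. In (b) and (c), also fix $\eta\in(0,1/2)$, let $c_0>0$ be a suitable constant depending on $\gamma$ and $\eta$, and let $K$ be sufficiently large.

(a) *No slips.* If $\eta=0$ and $K$ is odd, then $\frac1{4\sqrt K}$-competing with simple majority requires $\gamma^{-K}/8$ records.

(b) *Two tiers.* There is a majority of majorities on at most $K$ humans, with fixed signals, such that $\frac1{4\sqrt K}$-competing with it requires $\exp(K^{c_0})$ records.

(c) *Open ballots.* Suppose $|\mathcal S|\ge2$, and allow the signal $s_t$ of a tally action to depend on the sign of $T_{t-1}$. There is such a mechanism, with $W\le K$, for which $\frac14$-competing requires $\exp(K^{c_0})$ records.

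Parts (b) and (c) have a common cause. The mechanism corrects the slips, and so removes the noise that made evaluation possible.

## 5 Extension

The first three extensions below are proved in Appendix D.

**Weighted majority without stopping.** The prediction loss of a threshold rule on the final tally is a chain of norm at most $3+\log W$. Hence the error rate of a simple majority of $K\ge2$ humans can be estimated to within $\varepsilon$, with constant confidence, from $O((\log K/\varepsilon)^{2\kappa})$ records.

**Richer reports.** Suppose reports lie in any finite alphabet, are independent given the context and hidden state, and take each value with conditional probability at least $\eta$. Then a version of Algorithm 1 satisfies Theorem 4.1, for chains over that alphabet, with $\kappa=1+r/\eta$.

**Limited feedback.** Suppose that at $L$ fixed times a mechanism may revise its remaining order, signals, weights and rule, based on the tallies at those times. The total weight is always at most $W$. Its loss has an estimator as in Theorem 4.1, with $R=(2W+1)^LB\sqrt{K(2W+1)}$. A constant number of announcements therefore keeps evaluation polynomial.

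**Slips supplied by the designer.** If the humans have no independent noise, the designer can flip every logged and deployed vote with probability $\eta$. Assumption 2.1 then holds by construction. Theorem 4.2 applies, with the comparison policies also run on flipped votes.

## 6 Conclusion

With independent slips and independently randomized signals, covering each human separately suffices to learn an omnimechanism over sequential tally rules. The optimal accuracy exponent is determined by the ratio of importance-weight variance to slip variance.

The result has limitations. Algorithm 2 works with distributions on $\mathcal U$ and enumerates actions and tests, so it is not time-efficient. The exponent is large when slips are rare or signals are numerous. The model also excludes discussion among panel members. We leave open whether adaptively designed experiments can lower the exponent for large policy classes.

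## A Additional Related Work

**Omniprediction and outcome indistinguishability.** Omnipredictors are due to Gopalan et al. [2022]. The route through indistinguishability [Dwork et al., 2021; Gopalan et al., 2023] was carried to action-dependent outcomes by Kim and Perdomo [2023] and Gao et al. [2026]. The outer structure of Algorithm 2 is not new. Fixed points such as (2) appear in Foster and Hart [2021], online-to-batch omniprediction in Okoroafor et al. [2025], and rounding within confidence sets in Noarov and Roth [2026].

**Off-policy evaluation.** Estimators for slates avoid exponential weights by assuming that the mean reward [Swaminathan et al., 2017] or its distribution function [Chaudhari et al., 2024] is a sum of terms involving few slots. They need only the slate-level reward. We observe individual votes, and our losses have interactions of every order. Hu and Wager [2023] obtain polynomial rates in partially observed processes from mixing, whereas a tally never forgets.

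**Recovery from erased data.** The closest technical precedent is lossy population recovery, which estimates the probability of one string from randomly erased samples [Dvir et al., 2012; Moitra and Saks, 2013; De et al., 2017; Polyanskiy et al., 2017]. The last three works apply complex analysis to a scalar generating function, and Polyanskiy et al. obtain the sharp exponent from the three-lines theorem. We borrow this idea, along with the use of analytic families of operators from Stein [1956]. To our knowledge, the family (1) and its use of response noise are new.

Coordinatewise reweighting of products under erasures is standard; see Goel et al. [2019]. Recent preprints study learning halfspaces from erased inputs (arXiv:2612.39885) and estimating majority-vote accuracy from few sampled answers (arXiv:2612.48663).

**Noise as a resource.** That independent noise tames products and branching programs is familiar in pseudorandomness [Haramaty et al., 2018; Forbes and Kelley, 2018]. Exponents given by a ratio of variances are typical of Gaussian deconvolution [Butucea and Comte, 2009], which guided our proof of Theorem 4.3.

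## B Theoretical Results and Proofs

### B.1 Bias and Variance of Damped IPS

**Lemma B.1 (One step).** Let $U(\pm1)=\bar U\pm D$ have operator norm at most one. Let $v$ be a real random variable with $|\mathbb Ev|\le1$, and suppose $\operatorname{Re}\zeta\ge\mathbb Ev^2-1$. Then for every vector $\mathbf x$,
$$\mathbb E\big\|(\bar U+vD)e^{-\zeta D^*D/2}\mathbf x\big\|^2\le\|\mathbf x\|^2.$$

*Proof.* Put $m=\mathbb Ev$ and $\beta=\mathbb Ev^2-1$. Expanding the squares shows that, for every $\mathbf w$,
$$\mathbb E\|(\bar U+vD)\mathbf w\|^2=\tfrac{1+m}2\|U(1)\mathbf w\|^2+\tfrac{1-m}2\|U(-1)\mathbf w\|^2+\beta\|D\mathbf w\|^2\le\mathbf w^*(I+\beta D^*D)\mathbf w.$$
Take $\mathbf w=e^{-\zeta D^*D/2}\mathbf x$ and diagonalize $D^*D$. An eigenvalue $d\ge0$ contributes the factor
$$(1+\beta d)e^{-d\operatorname{Re}\zeta}\le e^{d(\beta-\operatorname{Re}\zeta)}\le1.\qquad\square$$

**Proof of Theorem 4.1.** Condition on $(z,u)$ and put $m_t=\rho X_{j_t}(s_t)$. The votes $Y_{j_t}(s_t)$ are independent with means $m_t$. By multilinearity, the target equals $F(0;m)$.

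*Step 1: The target is bounded on a half-plane.* Apply Lemma B.1 to each factor with the constant $v=m_t$. Since $m_t^2-1=-\sigma^2$,
$$|F(\zeta;m)|\le R\qquad\text{whenever }\operatorname{Re}\zeta\ge-\sigma^2.\tag{3}$$

*Step 2: Estimation on the right edge.* The variables $\hat Y_t$ are independent, with $\mathbb E\hat Y_t=m_t$ and $\mathbb E\hat Y_t^2\le1/\gamma=1+r$. Multilinearity, and Lemma B.1 applied one factor at a time, give
$$\mathbb EF(\zeta;\hat Y)=F(\zeta;m),\qquad\mathbb E|F(\zeta;\hat Y)|^2\le R^2\qquad\text{whenever }\operatorname{Re}\zeta=r.\tag{4}$$

*Step 3: Bias.* For $x\in\{-\sigma^2,r\}$, define
$$J(x)=\frac1{2\pi i}\int_{x-i\infty}^{x+i\infty}\frac{2\sigma^2e^{M\zeta}}{\zeta(\zeta+2\sigma^2)}F(\zeta;m)\,d\zeta.$$
In the strip $-\sigma^2\le\operatorname{Re}\zeta\le r$, the only pole of the integrand is at $0$, with residue $F(0;m)$. By (3), the integrand is $O(|\operatorname{Im}\zeta|^{-2})$ uniformly in the strip. Hence $J(r)-J(-\sigma^2)=F(0;m)$.

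At $\zeta=-\sigma^2+i\vartheta$ we have $|\zeta(\zeta+2\sigma^2)|=\sigma^4+\vartheta^2$. Therefore
$$|J(-\sigma^2)|\le Re^{-M\sigma^2}\int_{\mathbb R}\frac{\sigma^2\,d\vartheta}{\pi(\sigma^4+\vartheta^2)}=Re^{-M\sigma^2}=\alpha.$$
The Cauchy density in Algorithm 1 equals $r/(\pi\zeta\bar\zeta)$. Together with (4), this gives $\mathbb E\hat\Psi=\operatorname{Re}J(r)$. Since $F(0;m)$ is real, the bias is at most $\alpha$.

*Step 4: Second moment.* We have $\sigma^2\le1\le r$ and $|\bar\zeta|\le|\zeta+2\sigma^2|$. So the multiplier in Algorithm 1 has modulus at most $e^{Mr}$. By (4),
$$\mathbb E\hat\Psi^2\le R^2e^{2Mr}=R^2(R/\alpha)^{2r/\sigma^2}=\alpha^2(R/\alpha)^{2\kappa}.\qquad\square$$

### B.2 Tally Mechanisms Are Chains

**Lemma B.2.** Fix a tally action, an objective and a label. The total loss, as a function of the $K$ votes, is a chain of norm at most $B\sqrt{K(2W+1)}$.

*Proof.* If the action stops at time $0$, the loss is constant and the claim is immediate. Otherwise, use the states $(T,i)\in\{-W,\dots,W\}\times\{0,\dots,K\}$. The value $i=0$ means "still running", and $i\ge1$ means "stopped at time $i$".

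Let $U_t(v)$ be the permutation matrix that performs two operations in order:

1. It sends each $(T,0)$ to $(T+w_tv,0)$, with addition modulo $2W+1$, and fixes all other states.
2. It swaps $(T,0)$ with $(T,t)$ for every $T$ such that $g(t,T)\in\mathcal Y$.

Let $\mathbf e$ be the indicator of $(0,0)$. A run from this state never wraps around, because $\sum_t|w_t|\le W$. A state $(T,t)$ with $t\ge1$ is not moved after step $t$. So the run ends at $(T_t,t)$, where $t$ is the stopping time.

Set $\mathbf f(T,t)=\tilde l(g(t,T),y)+\sum_{i\le t}c_{j_i}$ when $t\ge1$ and $g(t,T)\in\mathcal Y$, and set all other entries to zero. Then $\|\mathbf f\|_2\le B\sqrt{K(2W+1)}$. $\square$

### B.3 Sample Efficiency of Panel-COI

**Proof of Theorem 4.2.** Set
$$\alpha=\frac{\varepsilon}{39},\qquad R=B\sqrt{K(2W+1)},\qquad \Sigma=\alpha^2(R/\alpha)^{2\kappa}\ge B^2,\qquad\lambda=\frac{\alpha}{4\Sigma}.$$
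By Theorem 4.1 and Lemma B.2, for all $z$, $a$ and $\omega$,
$$\big|\mathbb E[\hat\ell_a^\omega\mid z]-L_a^\omega(p^*(z))\big|\le\alpha,\qquad\mathbb E[(\hat\ell_a^\omega)^2\mid z]\le\Sigma.\tag{5}$$

Let $\Omega_0$ be a grid that covers $\Omega$ in $\ell_\infty$ with radius $\alpha_0=\alpha/(2B(1+\tau B))$. Put $\Lambda=\log(8n|\mathcal A||\mathcal T|/\delta)$. We take $n\ge C\Sigma\Lambda^2/\alpha^2$ for a large universal constant $C$. Counting gives
$$\log|\mathcal A|\le K\log\big(K|\mathcal S|(2W+1)\big)+(K+1)(2W+1)\log(|\mathcal Y|+1)$$
and $\log|\Omega_0|\le(K+|\mathcal O|)\log(1+1/\alpha_0)$. So an $n$ of the stated size meets this condition.

For a test $e$, write
$$G_e(p)=\sum_z\mu_z\langle f_e(z,p(z)),\,p^*(z)-p(z)\rangle.$$
These are exactly the signed COI gaps at objectives in $\Omega_0$.

*Step 1: Confidence sets.* We use the median-of-means bound [Lugosi and Mendelson, 2019]. For a universal $C_1\ge4$, given $N\ge C_1\Lambda$ i.i.d. variables of variance at most $\Sigma$, it estimates their mean to within $\sqrt{C_1\Sigma\Lambda/N}$ with probability at least $1-e^{-\Lambda}$.

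Let $N_z$ count the first-batch records with context $z$. Put $d_z=\min\{B,\sqrt{C_1\Sigma\Lambda/N_z}\}$, with $d_z=B$ when $N_z=0$. If $d_z=B$, let $\mathcal P_z=\Delta(\mathcal U)$.

Otherwise $N_z\ge C_1\Lambda$. Let $\hat L^\omega_{z,a}$ be the median of means of $\hat\ell_a^\omega$ over these records, and set
$$\mathcal P_z=\big\{q:\ |L_a^\omega(q)-\hat L_{z,a}^\omega|\le\alpha+d_z\text{ for all }a\in\mathcal A,\ \omega\in\Omega_0\big\}.$$
If this set is empty, replace it by $\Delta(\mathcal U)$.

By (5), except with probability $n|\mathcal A||\Omega_0|e^{-\Lambda}$, every $\mathcal P_z$ contains $p^*(z)$. In that case
$$|\langle f_e(z,q),\,p^*(z)-q\rangle|\le2\alpha+2d_z\qquad\text{for all }e,\ z\text{ and }q\in\mathcal P_z.\tag{6}$$

At most $n$ contexts have $\mu_z\ge8\Lambda/n$. By a Chernoff bound, all of them have $N_z\ge n\mu_z/2$, except with probability $ne^{-\Lambda}$. For the other contexts, use $d_z^2\le B^2\le\Sigma$. In both cases $\mu_zd_z^2\le2C_1\Sigma\Lambda/n$, so
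$$\sum_z\mu_z^2d_z^2\le2C_1\Sigma\Lambda/n.\tag{7}$$
We condition on these events.

*Step 2: The average predictor passes all tests.* The map $q\mapsto\sum_e\nu_t(e)f_e(z,q)$ is continuous. Add it to the identity and project onto $\mathcal P_z$. Brouwer's theorem gives a fixed point of the resulting map, and any fixed point satisfies (2). Taking $q=p^*(z)$ in (2) yields
$$\sum_e\nu_t(e)G_e(p_t)\le0.\tag{8}$$

Let $\mathbb E_t$ denote expectation given the earlier rounds. By (5) and Jensen's inequality,
$$|\mathbb E_t\hat G_{t,e}-G_e(p_t)|\le\alpha,\qquad\mathbb E_t\hat G_{t,e}^2\le2\Sigma+2B^2\le4\Sigma.$$
Clipping moves the mean by at most $4\lambda\Sigma=\alpha$. Since $e^x\le1+x+x^2$ on $[-1,1]$,
$$\mathbb E_t\,e^{\pm\lambda\tilde G_{t,e}}\le1\pm\lambda G_e(p_t)+3\lambda\alpha.\tag{9}$$

By (8) and (9), the process $\sum_e\exp\big(\lambda\sum_{i\le t}(\tilde G_{i,e}-3\alpha)\big)$ is a supermartingale starting at $|\mathcal T|$. By (9), each process $\exp\big(\lambda\sum_{i\le t}(G_e(p_i)-\tilde G_{i,e}-3\alpha)\big)$ is a supermartingale starting at one.

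By Markov's inequality, all of these are at most $e^\Lambda$ at time $n$, except with probability $2|\mathcal T|e^{-\Lambda}$. Adding the two resulting bounds gives, for every $e$,
$$\frac1n\sum_tG_e(p_t)\le6\alpha+\frac{2\Lambda}{\lambda n}\le7\alpha.$$

*Step 3: Rounding.* Condition on both batches. Then $G_e(p)=\sum_z\mu_z\Gamma_z$, where $\Gamma_z=\langle f_e(z,p(z)),p^*(z)-p(z)\rangle$ depends only on $t(z)$. The terms are independent, and $\mathbb EG_e(p)\le7\alpha$ by Step 2.

By (6), clipping each $\Gamma_z$ to $[-2d_z,2d_z]$ changes both the sum and its mean by at most $2\alpha$. By Hoeffding's inequality and (7), the clipped sum exceeds its mean by more than $\alpha$ with probability at most
$$\exp\Big(-\frac{\alpha^2n}{16C_1\Sigma\Lambda}\Big)\le e^{-\Lambda}.$$
Hence $G_e(p)\le12\alpha$ for every $e$, except with probability $|\mathcal T|e^{-\Lambda}$. The failure probabilities of the three steps sum to less than $\delta$.

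*Step 4: All objectives.* Moving $\omega$ by $\alpha_0$ in $\ell_\infty$ changes each $L_a^\omega(q)$ by at most $B\alpha_0$. It therefore changes $k^\omega(q)$ by at most $2\tau B\alpha_0$ in $\ell_1$. So each gap changes by at most $2B\alpha_0+2\tau B^2\alpha_0=\alpha$, and $p$ satisfies COI at level $13\alpha=\varepsilon/3$.

The final step is the argument of Gao et al. [2026, Theorem 4.1]. The softmax rule satisfies
$$\sum_ak^\omega(q)(a)L_a^\omega(q)\le\min_aL_a^\omega(q)+\frac{\log|\mathcal A|}{\tau}.$$
Thus, for every $h\in\mathcal H$,
$$V(\pi^\omega;\omega;p^*)\le V(\pi^\omega;\omega;p)+\tfrac\varepsilon3\le V(h;\omega;p)+\tfrac{2\varepsilon}3\le V(h;\omega;p^*)+\varepsilon.\qquad\square$$

## C Sample Complexity Lower Bounds

Fix a signal $s_+$. Unless stated otherwise, mechanisms show $s_+$, and intended votes under all other signals are the constant $+1$. A record then reveals each informative vote independently with probability $\gamma$.

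### C.1 Reduction to Testing

**Lemma C.1.** Suppose that in some environment a mechanism $a$ has $|\mathbb E[y\,y_{\rm final}]|>2\varepsilon$. Let $\mathbf o$ denote the logged signals and votes, and put $\mathcal I=\mathbb E\big[\mathbb E[y\mid\mathbf o]^2\big]$. Then $\varepsilon$-competing with $a$ requires at least $1/(8\mathcal I)$ records.

*Proof.* Form a second environment by negating $y$. The error rates of any procedure in the two environments sum to one. In each environment, $a$ or its negation has error below $1/2-\varepsilon$. A successful output therefore has error below $1/2$, and so it identifies the environment. Hence the two laws of $n$ records are at total variation distance at least $1/2$.

The Hellinger affinity of one record is $\mathbb E\sqrt{1-\mathbb E[y\mid\mathbf o]^2}\ge1-\mathcal I$. It follows that
$$\tfrac14\le\mathrm{TV}^2\le1-(1-\mathcal I)^{2n}\le2n\mathcal I.\qquad\square$$

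### C.2 Optimality of the Exponent

**Proof of Theorem 4.3.** Put
$$\lambda_0=\frac1{\rho^2}-1,\qquad\lambda_1=\frac1{\gamma\rho^2}-1,\qquad\text{so that}\quad\frac{\lambda_1}{\lambda_0}=\frac{1/\gamma-\rho^2}{1-\rho^2}=\kappa.$$
Let $L=\frac2{\lambda_0}\log\frac1{6\varepsilon}$, which is at least one for small $\varepsilon$. Set $K=\lceil L^2\rceil$ and $\psi=\sqrt{L/K}\le1$.

*Step 1: The environment.* Draw $\theta$ from the Gaussian density $\varphi$ with mean zero and variance $1/(4C_2L)$, where $C_2$ is fixed in Step 3. Given $\theta$, the intended votes $X_j=X_j(s_+)$ are i.i.d. with mean $\sin\theta$.

Let $A=\sum_jX_j$. Choose $\chi\in\{\cos,\sin\}$ with $\mathbb E\chi(\psi A)^2\ge1/2$. Draw $y$ with $\mathbb E[y\mid X,\theta]=\chi(\psi A)$.

*Step 2: The tally predicts the label.* Define $\beta\in(0,\pi/2)$ by $\rho\tan\beta=\tan\psi$. Then
$$\mathbb E[e^{i\beta Y_j}\mid X_j]=\cos\beta+i\rho X_j\sin\beta=\varrho\,e^{i\psi X_j},\qquad\varrho=\frac{\cos\beta}{\cos\psi}.$$
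Here $\varrho^{-2}=1+\lambda_0\sin^2\psi\le e^{\lambda_0\psi^2}$. For $T=\sum_jY_j$, this gives
$$\mathbb E[y\,\chi(\beta T)]=\varrho^K\,\mathbb E\chi(\psi A)^2\ge\tfrac12e^{-\lambda_0L/2}=3\varepsilon.$$
So the tally action that consults everyone and outputs the sign of $\mathbb E[y\mid T]$ has correlation at least $3\varepsilon$ with $y$.

*Step 3: One human's entry in the log.* Write this entry as $o\in\{+1,-1,?\}$. When $\mathbb EX_j=b$, its law is
$$P_b(?)=1-\gamma,\qquad P_b(\pm1)=\gamma(1\pm\rho b)/2.$$
Put $Z(b)=\cos\psi+ib\sin\psi$ and $N(b)=b\cos\psi+i\sin\psi$. The complex measure $E_b(o)=\mathbb E[e^{i\psi X_j}\mathbf 1\{o_j=o\}]$ is
$$E_b(?)=(1-\gamma)Z(b),\qquad E_b(\pm1)=\gamma\big(Z(b)\pm\rho N(b)\big)/2.$$
These formulas extend to complex $b$.

Set $b=\sin\theta$ and $b'=\sin(\theta+i\lambda_1\psi)$. Writing $Z\pm\rho N=Z(1\pm\rho b)\pm\rho(N-bZ)$, we obtain
$$Q(\psi,\theta):=\sum_o\frac{|E_{b'}(o)|^2}{P_b(o)}=|Z(b')|^2+\gamma\rho^2\,\frac{|N(b')-bZ(b')|^2}{1-\rho^2b^2}.$$

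As a function of two real variables, $Q$ is smooth and is periodic in $\theta$. It satisfies $Q(0,\theta)=1$. It is also even in each variable, because negating either one conjugates $Z(b')$ and, up to sign, $N(b')-bZ(b')$.

Hence $Q=1+q(\theta)\psi^2+O(\psi^4)$, uniformly in $\theta$ and $|\psi|\le1$. The coefficient $q$ is smooth, even and periodic, so $q(\theta)\le q(0)+O(\theta^2)$.

At $\theta=0$ we have
$$Z(b')=1-(\tfrac12+\lambda_1)\psi^2+O(\psi^4),\qquad N(b')=i(1+\lambda_1)\psi+O(\psi^3).$$
Thus $q(0)=-(1+2\lambda_1)+\gamma\rho^2(1+\lambda_1)^2=-\lambda_1$. Consequently, for some $C_2=C_2(\gamma,\eta)>0$,
$$Q(\psi,\theta)\le\exp\big(-\lambda_1\psi^2+C_2\psi^2\theta^2+C_2\psi^4\big).\tag{10}$$

*Step 4: The log barely predicts the label.* Let
$$P(\mathbf o)=\int\varphi(\theta)\prod_jP_{\sin\theta}(o_j)\,d\theta,\qquad E(\mathbf o)=\int\varphi(\theta)\prod_jE_{\sin\theta}(o_j)\,d\theta.$$
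Then $\mathbb E[y\mid\mathbf o]$ is the real or the imaginary part of $E(\mathbf o)/P(\mathbf o)$.

The second integrand is entire and has Gaussian decay in horizontal strips. We may therefore shift its contour by $i\lambda_1\psi$. Since $L\psi^2\le1$,
$$|\varphi(\theta+i\lambda_1\psi)|=\varphi(\theta)e^{2C_2L\lambda_1^2\psi^2}\le\varphi(\theta)e^{2C_2\lambda_1^2}.$$
Now apply Cauchy–Schwarz, and then (10) with $K\psi^2=L$ and $K\psi^4\le1$:
$$\mathcal I\le\sum_{\mathbf o}\frac{|E(\mathbf o)|^2}{P(\mathbf o)}\le e^{4C_2\lambda_1^2}\int\varphi(\theta)\,Q(\psi,\theta)^K\,d\theta\le e^{4C_2\lambda_1^2+C_2}\,e^{-\lambda_1L}\int\varphi(\theta)\,e^{C_2L\theta^2}d\theta.$$
The last integral equals $\sqrt2$, and $e^{-\lambda_1L}=(6\varepsilon)^{2\kappa}$. Lemma C.1 completes the proof. $\square$

### C.3 The Three Barriers

**Proof of Theorem 4.4.** For odd $m$ and uniform $x\in\{\pm1\}^m$, the top Fourier coefficient of majority [O'Donnell, 2014, Section 5.3] satisfies
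$$\Big|\mathbb E\Big[\mathrm{Maj}(x)\prod_ix_i\Big]\Big|=2^{1-m}\binom{m-1}{(m-1)/2}\ge\frac1{\sqrt{2m}}.\tag{11}$$

*Part (a).* Let the intended votes under $s_+$ be uniform, and let $y$ be their product. The label is independent of the logged signals and votes unless all $K$ votes are revealed. So $\mathcal I=\gamma^K$. Apply (11) and Lemma C.1.

*A common construction for (b) and (c).* Put $\phi=\sqrt{(1-\eta)/\eta}$, so that $\mathbb E\phi^{-\xi_j}=\sigma<1$. Let $C_3=2\phi/(1-\sigma)$. Let $k$ be the largest odd integer with $\sigma^{-k}\le K^{1/4}$, and let $m$ be the largest odd integer at most $\sigma^{-k}/(16C_3)$. Then $k=\Theta(\log K)$ and $m=\Theta(K^{1/4})$.

Draw uniform bits $x_1,\dots,x_m$ and set $y=\prod_ix_i$. Block $i$ consists of $k$ *readers*, who intend to vote $x_i$ under $s_+$. The intended votes of all other humans will be fixed functions of their signals, so their logged votes carry no information about $y$.

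Suppose a record reveals $v$ readers of block $i$. At least $2^v/(k+1)$ vote sequences have exactly $\lfloor v/2\rfloor$ positive entries. Each of them has probability at least $\sqrt\eta\,(\sigma/2)^v$ under either value of $x_i$.

Averaging over $v\sim\mathrm{Bin}(k,\gamma)$, the two conditional laws of the block's record have total variation distance at most
$$1-\frac{\sqrt\eta\,\bar\sigma^k}{k+1},\qquad\bar\sigma=1-\gamma+\gamma\sigma>\sigma.$$
This distance equals $\mathbb E|\mathbb E[x_i\mid\mathbf o]|$, which bounds $\mathbb E[\mathbb E[x_i\mid\mathbf o]^2]$. The blocks are independent, so
$$\mathcal I\le\exp\Big(-\frac{m\sqrt\eta\,\bar\sigma^k}{k+1}\Big)=\exp\Big(-\Omega\big((\bar\sigma/\sigma)^k/k\big)\Big)=\exp(-K^{\Omega(1)}).$$
By Lemma C.1, it remains to exhibit mechanisms that correlate with $y$.

*Part (b).* Take the majority of the $m$ block majorities. The majority of block $i$ equals $x_i$ times an independent sign, which is negative with probability at most $\sigma^k$. By (11), the correlation with $y$ has absolute value at least
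$$\frac{(1-2\sigma^k)^m}{\sqrt{2m}}\ge\frac7{8\sqrt{2m}}>\frac1{2\sqrt K}.$$

*Part (c).* Fix a second signal $s_-$. A *follower* intends to vote $\pm1$ under $s_\pm$, and a *contrarian* intends to vote $\mp1$. The mechanism shows these humans $s_+$ when the tally is nonnegative, and $s_-$ otherwise. Readers always see $s_+$.

Let $d=\lceil16m/\rho^2\rceil$ and $w=2md+1$. Choose $k'=O(k)$ with $\sigma^{k'}\phi^k\le1/2$. For $i=1,\dots,m$, stage $i$ consults, in order:

1. the $k$ readers of block $i$, with weight $w$;
2. $d$ new followers, with weight $1$;
3. $k'$ new contrarians, with weight $w$.

This uses $O(m^2)\le K$ humans, and the total weight is $O(m^3k)\le K$.

Write the tally as $T=wT'+T''$, where $T''$ is the sum of the followers' votes. Since $|T''|<w/2$, the tally determines $T''$. Also, $T$ has the sign of $T'$ whenever $T'\ne0$. Condition on $x$.

We claim that $\mathbb E\phi^{|T'|}\le C_3$ at the start of every stage. This holds initially. The readers multiply $\phi^{|T'|}$ by at most $\phi^k$. A contrarian multiplies it by $\sigma$ in expectation if $T'\ne0$, and sets it to $\phi$ otherwise. So at the end of the stage its expectation is at most
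$$\sigma^{k'}\phi^kC_3+\frac{\phi}{1-\sigma}\le C_3,$$
which proves the claim.

After the readers of stage $i$ have voted, the claim gives
$$\Pr(x_iT'\le0)\le\mathbb E\phi^{-x_iT'}\le C_3\sigma^k.$$
Thus, except with probability $mC_3\sigma^k\le1/16$, every follower in every stage $i$ intends to vote $x_i$. On this event the final value of $T''$ equals
$$T^\circ=\sum_ix_i\sum_{j\text{ a follower of stage }i}\xi_j.$$

The variable $T^\circ$ has mean $\rho d\sum_ix_i$ and variance at most $md$. By Chebyshev's inequality, $|T^\circ/(\rho d)-\sum_ix_i|<1$ except with probability $1/16$.

So, with probability at least $7/8$, rounding $T''/(\rho d)$ to the nearest odd integer recovers $\sum_ix_i$, which determines $y$. A function of the final tally therefore has correlation at least $3/4$ with $y$. $\square$

## D Theoretical Guarantees for the Extensions

**Weighted majority.** Expand the indicator of $\{T\ge t_0\}$ in the characters of $\mathbb Z_{2W+1}$. For $1\le j\le W$, the coefficients at frequencies $\pm j$ have modulus at most
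$$\frac1{(2W+1)\sin\big(\pi j/(2W+1)\big)}\le\frac1{2j}.$$
The absolute coefficients thus sum to at most $2+\log W$. Those of the prediction loss sum to at most $3+\log W$.

Take $U_t(v)$ to be diagonal, with entries $e^{2\pi ijw_tv/(2W+1)}$. Split each coefficient into two factors of equal modulus, one for $\mathbf f$ and one for $\mathbf e$. This is a chain of the claimed norm.

**Richer reports.** Drop the index $t$ and condition on the context and hidden state. Let $\bar U$ be the uniform average of the matrices $U(v)$ over the alphabet, and put
$$H=\sum_v(U(v)-\bar U)^*(U(v)-\bar U).$$
In (1), use the damping $e^{-\zeta H/2}$ and the random factor
$$\hat U=\bar U+\frac{\mathbf 1\{S=s\}}{\pi(s\mid z)}\big(U(Y)-\bar U\big).$$
Then $\mathbb E\hat U=\mathbb EU(Y)$, and
$$\mathbb E\|\hat U\mathbf w\|^2=\mathbb E\|U(Y)\mathbf w\|^2+\Big(\frac1{\pi(s\mid z)}-1\Big)\mathbb E\|(U(Y)-\bar U)\mathbf w\|^2\le\mathbf w^*(I+rH)\mathbf w.$$
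Each report has probability at least $\eta$, and the uniform average minimizes a sum of squared distances. Therefore
$$\|\mathbb EU(Y)\mathbf w\|^2\le\|\mathbf w\|^2-\eta\sum_v\|U(v)\mathbf w-\mathbb EU(Y)\mathbf w\|^2\le\mathbf w^*(I-\eta H)\mathbf w.$$
As in Lemma B.1, these two inequalities give (3) and (4) with $\eta$ in place of $\sigma^2$. The rest of the proof of Theorem 4.1 is unchanged.

**Limited feedback.** Each sequence $v\in\{-W,\dots,W\}^L$ of checkpoint tallies determines a tally action. Take its chain from Lemma B.2. After checkpoint $i$, insert the coordinate projection that keeps the running state $(v_i,0)$, and that keeps the stopped states exactly when $v_i=0$.

For each realization of the votes, exactly one sequence $v$ survives all the projections. So the loss is a sum of $(2W+1)^L$ chains, each of norm at most $B\sqrt{K(2W+1)}$.

Run Algorithm 1 on each chain with the common value $M=\sigma^{-2}\log(R/\alpha)$, and add the outputs. The biases sum to at most $Re^{-M\sigma^2}=\alpha$. By Minkowski's inequality, the second moment is at most $R^2e^{2Mr}=\alpha^2(R/\alpha)^{2\kappa}$.
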